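# Nexus Authorization Logic (NAL): Soundness and Completeness with Group Principals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirsch and Clarkson [2012] stated a soundness theorem for a Kripke semantics of NAL, and left open an assumption about group principals. Both the theorem and the assumption are refuted here, and a revised semantics is given. Their entire proof system, with one missing side condition restored, is proved sound and strongly complete for it. The revised models have a fixed set of principals closed under arbitrary joins. They take restricted delegation as primitive, and their quantifiers need not reach every principal. If quantifiers must reach every principal, completeness survives for formulas without binders, but the consequences of a single universal sentence need not be recursively enumerable.

## 1 Introduction

An authorization logic lets a guard decide a request by reasoning about what principals say and who speaks for whom. Nexus Authorization Logic (NAL), due to Schneider et al. [14], also has subprincipals, restricted delegation, and group principals whose members are specified by a formula.

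Hirsch and Clarkson [9] gave NAL a first-order proof system and a Kripke semantics, and stated a soundness theorem. Their mechanized proof omits both forms of delegation. It also assumes *rigidity*: a term keeps its value along every accessibility relation. They left rigidity for groups as an open problem. Their later soundness theorems [10] concern FOCAL, a fragment without groups, subprincipals, or restricted delegation. Complete semantics exist for other authorization logics [5, 6], and groups with world-dependent membership have been studied in classical epistemic logic [3, 7]. We know of no earlier soundness or completeness proof that covers NAL's groups.

Here, we prove soundness and its converse for the whole language (Theorems 1 and 2). Two repairs are needed. First, one group rule of [9] lacks a side condition, and as a result everyone provably speaks for everyone. We keep the name NAL₁ for the system as printed, and use NAL₂ for the system with that condition. Second, the semantics must change. Soundness and rigidity both fail in the models of [9]. Imposing either one forces a model to give all principals the same accessibility relation, or else to validate excluded middle and the Unit axiom, both of which [9] rejects.

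Our semantics forms a group by one join taken over all worlds at once. Terms are then rigid, although membership and delegation vary from world to world. Both theorems extend to arbitrary additional axioms, and so cover NAL₁ too. As in Henkin's semantics for type theory [8], a model must name the definable groups but need not name every principal. Theorem 3 shows that this concession is unnecessary for formulas without binders, and unavoidable once universal hypotheses are allowed.

We assume familiarity with Kripke semantics for constructive logic [16]. The proofs use classical set theory with choice and have not been mechanized.

## 2 Syntax

Terms $\rho,\sigma,\tau$ and formulas $\phi,\psi$ are those of [9]:

$$
\begin{aligned}
\tau ::={}& x \mid f(\vec\tau) \mid \tau.\tau \mid \{x:\phi\}\\
\phi ::={}& \mathsf{true}\mid\mathsf{false}\mid r(\vec\tau)\mid \tau=\tau\mid \phi\wedge\phi\mid\phi\vee\phi\mid\phi\Rightarrow\phi\mid\neg\phi\mid\forall x\,\phi\mid\exists x\,\phi\\
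&\mid \tau\ \mathsf{says}\ \phi\mid \tau\Rrightarrow\tau\mid \tau\Rrightarrow\tau\ \mathsf{on}\ (x:\phi)
\end{aligned}
$$

An *abstraction* $\alpha$ is an expression $(x:\phi)$. We shorten $\tau\ \mathsf{says}\ \phi$ to $\Box_\tau\phi$, and restricted delegation $\sigma\Rrightarrow\tau\ \mathsf{on}\ \alpha$ to $\sigma\Rrightarrow_\alpha\tau$. Delegation binds more tightly than the connectives. Expressions are identified up to renaming of bound variables, and substitution avoids capture. Negation has the rules and semantics of $\phi\Rightarrow\mathsf{false}$, so we omit its cases.

A formula is *binder-free* if it contains no quantifier, group, or restricted delegation. The following groups will be useful, where $x$ is fresh:

$$
\mathbf 0=\{x:\mathsf{false}\},\qquad \mathbf 1=\{x:\mathsf{true}\},
$$
$$
\sigma\sqcup\tau=\{x:x\Rrightarrow\sigma\vee x\Rrightarrow\tau\},\qquad
\sigma|\psi=\{x:\psi\wedge x\Rrightarrow\sigma\}.
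$$

## 3 Proof System

NAL₂ derives judgments $\Gamma\vdash\phi$ with $\Gamma$ finite. For infinite $\Gamma$, the judgment means that a finite subset derives $\phi$. The system has the natural-deduction rules of constructive first-order logic, including weakening. Quantifiers may be instantiated by any term. Equality is an equivalence relation and a congruence for the symbols $f$ and $r$.

With $\Box_\tau\Gamma=\{\Box_\tau\psi:\psi\in\Gamma\}$, the rules for $\mathsf{says}$ are

$$
\frac{\Gamma\vdash\phi}{\Box_\tau\Gamma\vdash\Box_\tau\phi}\ (\mathrm K)\qquad
\frac{\Box_\tau\Gamma\vdash\phi}{\Box_\tau\Gamma\vdash\Box_\tau\phi}\ (4)\qquad
\frac{\Gamma\vdash\Box_\tau\phi}{\Box_\tau\Gamma\vdash\Box_\tau\phi}\ (\mathrm{C4}).
$$

Thus $\Box_\tau\phi$ and $\Box_\tau\Box_\tau\phi$ are interderivable. Both $\Rrightarrow$ and each $\Rrightarrow_\alpha$ are reflexive and transitive. They have *hand-off* and *elimination* rules:

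$$
\frac{\Gamma\vdash\Box_\tau(\sigma\Rrightarrow\tau)}{\Gamma\vdash\sigma\Rrightarrow\tau}\qquad
\frac{\Gamma\vdash\sigma\Rrightarrow\tau\quad\Gamma\vdash\Box_\sigma\phi}{\Gamma\vdash\Box_\tau\phi}
$$
$$
\frac{\Gamma\vdash\Box_\tau(\sigma\Rrightarrow_\alpha\tau)}{\Gamma\vdash\sigma\Rrightarrow_\alpha\tau}\qquad
\frac{\Gamma\vdash\sigma\Rrightarrow_{(x:\phi)}\tau\quad\Gamma\vdash\Box_\sigma(\phi[\rho/x])}{\Gamma\vdash\Box_\tau(\phi[\rho/x])}.
$$

Finally, there are the subprincipal axiom $\Gamma\vdash\sigma\Rrightarrow\sigma.\tau$ and two group rules:

$$
\frac{\Gamma\vdash\phi[\tau/x]}{\Gamma\vdash\tau\Rrightarrow\{x:\phi\}}\ (\text{Member})\qquad
\frac{\Gamma,\phi\vdash x\Rrightarrow\tau\quad x\notin FV(\Gamma,\tau)}{\Gamma\vdash\{x:\phi\}\Rrightarrow\tau}\ (\text{Group}).
$$

For a set $\mathit{Ax}$ of sentences, NAL₂ + $\mathit{Ax}$ adds each of them as a rule without premises. Derivability is closed under substitution, because hypotheses can be discharged and free variables generalized.

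NAL₁ differs from NAL₂ only in that its Group rule requires just $x\notin FV(\tau)$.

**Proposition 1.** *NAL₁ derives the same judgments as NAL₂ + $\{\forall y\forall z\ y\Rrightarrow z\}$.*

*Proof.* The NAL₁ rule gives $x\Rrightarrow z\vdash\mathbf 1\Rrightarrow z$. Discharge the hypothesis, generalize $x$, and instantiate it by $z$. Reflexivity yields $\vdash\mathbf 1\Rrightarrow z$, and Member yields $\vdash y\Rrightarrow\mathbf 1$. So the axiom is derivable. Conversely, the axiom yields every conclusion of the Group rule. ∎

**Lemma 1.** *In NAL₂:*

- (a) *$\{x:\phi\}\Rrightarrow\tau$ is equivalent to $\forall x(\phi\Rightarrow x\Rrightarrow\tau)$, for $x\notin FV(\tau)$.*
- (b) *$\sigma_1\sqcup\sigma_2\Rrightarrow\tau$ is equivalent to $\sigma_1\Rrightarrow\tau\wedge\sigma_2\Rrightarrow\tau$.*
- (c) *$\sigma|\psi\Rrightarrow\tau$ is equivalent to $\psi\Rightarrow\sigma\Rrightarrow\tau$.*
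- (d) $\Box_\tau\psi,\ (\psi\Rightarrow\sigma\Rrightarrow\tau)\vdash\sigma\Rrightarrow\tau$.

*Proof.* Part (a) follows from Member, transitivity, and Group. Parts (b) and (c) follow from (a) by reflexivity and transitivity. For (d), let $\chi$ be $\psi\Rightarrow\sigma\Rrightarrow\tau$. By (c), $\psi\vdash\sigma|\chi\Rrightarrow\tau$. Rule K and hand-off give $\Box_\tau\psi\vdash\sigma|\chi\Rrightarrow\tau$. Apply (c) again. ∎

Part (d) suggests our frame condition for hand-off. It also matters to authors of policies.

**Example 1.** Let the atom $Z$ mean that a register holds zero. Suppose it does, but a process $q$ with a stale reading says $\neg Z$. By (d),

$$Z,\ \Box_q\neg Z\vdash p\Rrightarrow q$$

for every $p$. One mistaken statement lets everyone speak for $q$. This resembles the Escalation axiom studied by Abadi [1], but it uses neither excluded middle nor Unit, $\phi\Rightarrow\Box_\tau\phi$.

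Groups are responsible. Take a classical model with worlds $w,u$ and principals $p,q$, whose accessibility relations are $\emptyset$ and $\{(w,u),(u,u)\}$. Read both delegations as reverse inclusion of these relations, read $\sigma.\tau$ as $\sigma$, and make $Z$ true only at $w$. Derivations without group terms are sound in this model, and the displayed judgment fails at $w$.

## 4 Semantics

We first show why the original models must be changed. We then build the new ones in layers.

**The original models.** In [9], principals form a join semilattice with bottom $\bot$, and their accessibility relations satisfy $A_{p\vee q}\subseteq A_p$. At world $w$, the term $\{x:\phi\}$ denotes the join of the principals that satisfy $\phi$ at $w$. Principal $p$ speaks for $q$ iff $A_q\subseteq A_p$. We read these definitions as intended: the required joins exist, and each individual acts as one fixed principal. Let $\top$ be the join of all principals, so that $A_\top\subseteq A_p\subseteq A_\bot$.

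**Proposition 2.** *Let $M$ be such a model with $A_\top\neq A_\bot$. If terms are rigid in $M$, or if $M$ validates all theorems of NAL₂, then $M$ validates excluded middle and Unit.*

*Proof.* Let $g=\{x:\psi\}$ with $x$ fresh. It denotes $\top$ where $\psi$ holds and $\bot$ elsewhere. Rigidity therefore makes the truth of $\psi$ constant along all accessibility relations, which gives both principles.

Suppose instead that all theorems hold. The formula $\mathbf 1\Rrightarrow\mathbf 0$ is false everywhere. If $\psi$ fails at $w$, then $g\Rrightarrow\mathbf 0$ holds at $w$. The theorem $g\Rrightarrow\mathbf 0\Rightarrow(\psi\Rightarrow\mathbf 1\Rrightarrow\mathbf 0)$ then gives $\neg\psi$ at $w$. This proves excluded middle. Next,

$$\exists y\,\big((\psi\Rightarrow\mathbf 1\Rrightarrow y)\wedge\Box_\tau(\neg\psi\Rightarrow y\Rrightarrow\mathbf 0)\big)$$

is a theorem, with witness $g$. If $\psi$ holds at $w$, any semantic witness for $y$ at $w$ has relation $A_\top$, so $y\Rrightarrow\mathbf 0$ is false everywhere. Hence $\neg\psi$ fails, and $\psi$ holds, at every world that $\Box_\tau$ inspects from $w$. ∎

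Now take worlds $0<1$, principals $\bot,\top$ with $A_\bot={\le}$ and $A_\top=\emptyset$, and an atom true only at $1$. Let equality be identity, and let a subprincipal be its parent. This model meets all conditions of [9] and refutes excluded middle. So both rigidity and Theorem 1 of [9] are false.

**Frames.** Let $(W,\le)$ be a partial order of *worlds*. Let $P$ be a set of *principals*, each with a relation $A_p$ on $W$. We identify principals that have the same relation. Define

$$
R_p(w)=\bigcup_{w'\ge w}A_p(w'),\qquad
p\sqsubseteq_w q\ \text{ iff }\ A_q(w')\subseteq A_p(w')\text{ for all }w'\ge w.
$$

This is a local form of the inclusion semantics of Abadi et al. [2]. Hirsch and Clarkson [10] observed that the global form conflicts with hand-off, and localized it differently.

A family of sets $(C_w)_{w\in W}$ is *persistent* if it grows along $\le$. A *frame* is a tuple $(W,\le,P,A)$ satisfying five conditions, the first three of which are from [9].

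- **F2.** If $wA_pu\le u'$, then $wR_pu'$.
- **IT.** If $wA_puA_pu'$, then $wR_pu'$.
- **ID.** If $wA_pu$, then $wR_pu'A_pu$ for some $u'$.
- **Loop.** If $p\not\sqsubseteq_wq$, then $w'A_qw'$ and $p\not\sqsubseteq_{w'}q$ for some $w'\ge w$.
- **Join.** For every persistent family $C$ of subsets of $P$, there is a principal $\bigvee C$ such that, for all $w$ and $q$,
$$\textstyle\bigvee C\sqsubseteq_wq\quad\text{iff}\quad p\sqsubseteq_{w'}q\text{ for all }w'\ge w\text{ and }p\in C_{w'}.$$

The join is unique. Taking $q=\bigvee C$ shows that $p\sqsubseteq_w\bigvee C$ for $p\in C_w$.

**Example 2.** Let $\preceq$ be a partial order containing $\le$. A *view* at $w$ is either $\emptyset$ or a set $V$ such that

- $\{u:u\ge w\}\subseteq V\subseteq\{u:u\succeq w\}$, and
- $V\setminus\{w\}$ is upward closed under $\preceq$.

In the *view frame*, a principal $p$ is any choice of a view $A_p(w)$ at each $w$. The closure conditions give F2 and IT. A nonempty view at $w$ contains $w$, which gives ID and Loop. The join of $C$ has the view $\{u:u\succeq w\}\cap\bigcap_{p\in C_w}A_p(w)$ at $w$.

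**First-order structures.** A *structure* over a frame has a set $D$ of individuals and a map $\pi:D\to P$. It has nonempty domains $D_w\subseteq D$, which grow along $\le$ and along every $A_p$. Each function symbol, and a binary operation $\mathit{sub}$, is interpreted on $D$ so that every $D_w$ is closed under it. We require $\pi d\sqsubseteq_w\pi(\mathit{sub}(d,e))$ for $d,e\in D_w$.

Relation symbols and equality are interpreted by persistent families of relations $r_w$ and $=_w$ on $D_w$. Each $=_w$ is an equivalence relation and a congruence for the symbols $f$ and $r$.

**Topics.** An abstraction will denote a *topic*. NAL has no rule for replacing a formula by an equivalent one inside an abstraction. So, as in intensional models of type theory [13], we distinguish a topic from its extension.

There is a set $T$ of topics, with subsets $T_w$ that grow along $\le$ and every $A_p$. Each topic $t$ has

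- a persistent *extension* $E_w(t)\subseteq D_w$,
- an individual $\mathit{grp}(t)$, which lies in $D_w$ whenever $t\in T_w$, and
- for each $w$ with $t\in T_w$, a preorder $\sqsubseteq^t_w$ on $D_w$, growing along $\le$.

We impose three conditions. In the last two, $t\in T_w$ and $c,d,e\in D_w$.

- **T1.** $\pi(\mathit{grp}(t))$ is the join of the family $(\pi[E_w(t)])_{w\in W}$.
- **T2.** If $d\sqsubseteq_w^te$ and $c\in E_u(t)$ for all $u\in R_{\pi d}(w)$, then $c\in E_u(t)$ for all $u\in R_{\pi e}(w)$.
- **T3.** If $d\sqsubseteq^t_ue$ for all $u\in R_{\pi e}(w)$, then $d\sqsubseteq^t_we$.

Restricted delegation is thus primitive, as ordinary delegation is in [6], and T2 and T3 mirror its rules. Corollary 1 explains why we do not use the clause of [9].

**NAL models.** A *valuation* $v$ maps variables into $D$. It is *at* $w$ if its values lie in $D_w$. Given a map $\nu$ from abstractions and valuations to topics, define

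$$
\begin{aligned}
\mu_v(x)&=v(x), & \mu_v(\sigma.\tau)&=\mathit{sub}(\mu_v\sigma,\mu_v\tau),\\
\mu_v(f(\vec\tau))&=f(\mu_v\vec\tau), & \mu_v\{x:\phi\}&=\mathit{grp}(\nu((x:\phi),v)).
\end{aligned}
$$

No world occurs in this definition, so all terms are rigid.

For $v$ at $w$, the judgment $w,v\models\phi$ has the usual constructive clauses for atoms, connectives, and quantifiers. The other clauses are

$$
\begin{array}{lcl}
w,v\models\Box_\tau\phi&\text{iff}&u,v\models\phi\text{ for all }u\in R_{\pi\mu_v\tau}(w),\\
w,v\models\sigma\Rrightarrow\tau&\text{iff}&\pi\mu_v\sigma\sqsubseteq_w\pi\mu_v\tau,\\
w,v\models\sigma\Rrightarrow_\alpha\tau&\text{iff}&\mu_v\sigma\sqsubseteq_w^{\nu(\alpha,v)}\mu_v\tau.
\end{array}
$$

A *model* is a structure with topics and a map $\nu$ satisfying the following.

- **N1.** $\nu(\alpha,v)$ depends on $v$ only through $FV(\alpha)$, and lies in $T_w$ if $v$ is at $w$.
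- **N2.** $\nu(\alpha[\tau/y],v)=\nu(\alpha,v[\mu_v\tau/y])$.
- **N3.** If $v$ is at $w$, then $E_w(\nu((x:\phi),v))=\{d\in D_w: w,v[d/x]\models\phi\}$.

A model is *full* if $\pi[D_w]=P$ for all $w$. Conditions N1–N3 put no constraint on the frame:

**Proposition 3.** *Every structure with $D_w=D$ for all $w$ and $\pi[D]=P$ expands to a full model.*

*Proof.* Let $T$, and every $T_w$, consist of all persistent families of subsets of $D$, each being its own extension. Choose $\mathit{grp}(t)$ to satisfy T1, using Join and surjectivity. Choose any preorders satisfying T2 and T3. For instance, let $d\sqsubseteq^t_we$ mean $\pi d\sqsubseteq_w\pi e$. This implies $R_{\pi e}(w)\subseteq R_{\pi d}(w)$, giving T2, and Loop gives T3.

Now read N3 as the definition of $\nu$. Together with the clauses for $\mu$ and $\models$, it is a recursion on expressions. Each clause preserves persistence, so the families defined are topics. N1 and N2 follow by the usual simultaneous induction for free variables and substitution. ∎

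## 5 Soundness

Fix a set $\mathit{Ax}$ of sentences, possibly empty, and let $\vdash$ refer to NAL₂ + $\mathit{Ax}$. Write $\Gamma\models\phi$ if $w,v\models\Gamma$ implies $w,v\models\phi$ in every model whose worlds all satisfy $\mathit{Ax}$.

**Theorem 1 (Soundness).** *If $\Gamma\vdash\phi$, then $\Gamma\models\phi$.*

*Proof.* Induction on expressions, using N1 and N2, gives three standard facts. Truth persists along $\le$. It depends only on the values of free variables. And $w,v\models\phi[\tau/x]$ iff $w,v[\mu_v\tau/x]\models\phi$. We now induct on the derivation, for all $w$ and $v$ at once. Those facts handle the first-order rules.

*Says.* Rule K is immediate. By F2 and IT, each $R_p$ is transitive. So if $\Box_\tau\Gamma$ holds at $w$, it holds at every successor of $w$ under $\tau$'s relation, which proves rule 4. By ID, each $R_p$ is dense. So every such successor is a successor of a world satisfying $\Gamma$, which proves C4.

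*Delegation.* The relation $\sqsubseteq_w$ is a preorder. Elimination holds because $p\sqsubseteq_wq$ implies $R_q(w)\subseteq R_p(w)$. If $p\not\sqsubseteq_wq$, Loop gives $w'\in R_q(w)$ with $p\not\sqsubseteq_{w'}q$, which proves hand-off. The subprincipal axiom is the requirement on $\mathit{sub}$.

*Restricted delegation.* Each $\sqsubseteq^t_w$ is a preorder, and hand-off is T3. Elimination follows from T2 with $c=\mu_v\rho$, by N3 and substitution.

*Groups.* Let $t=\nu((x:\phi),v)$. If $w,v\models\phi[\tau/x]$, then $\mu_v\tau\in E_w(t)$, so T1 proves Member. For Group, suppose $w,v\models\Gamma$, $w'\ge w$, and $d\in E_{w'}(t)$. Since $x\notin FV(\Gamma)$, we have $w',v[d/x]\models\Gamma,\phi$. Since $x\notin FV(\tau)$, the induction hypothesis gives $\pi d\sqsubseteq_{w'}\pi\mu_v\tau$. By T1, $\pi(\mathit{grp}(t))\sqsubseteq_w\pi\mu_v\tau$. ∎

**Corollary 1.** *For an atom $Z$ and distinct variables $x,y$, NAL₂ derives none of*

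$$Z\Rightarrow\Box_xZ,\qquad \neg\neg\Box_x\mathsf{false}\Rightarrow\Box_x\mathsf{false},\qquad x\Rrightarrow y\Rightarrow x\Rrightarrow_\alpha y.$$

*Proof.* Apply Proposition 3 to three structures. For the first formula, use the view frame with discrete $\le$ and $0\prec1$. Make $Z$ true only at $0$, and give $x$ the largest views. For the second, use the view frame on $0<1$, and give $x$ the views $\{0,1\}$ at $0$ and $\emptyset$ at $1$. For the third, use one world, one principal with a loop, and two individuals, and let every $\sqsubseteq^t_w$ be identity. ∎

So NAL₂ avoids Unit, as Hirsch and Clarkson intended. The corollary also accounts for three features of [9] that we dropped. Requiring relations to grow along $A_p$ validates the first formula. Their forward-confluence condition F1 validates the second (cf. [4]). Any clause that makes restricted delegation a weakening of delegation validates the third.

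## 6 Completeness

The converse of Theorem 1 holds for every $\mathit{Ax}$ and for arbitrary sets of hypotheses.

**Theorem 2 (Completeness).** *If $\Gamma\models\phi$, then $\Gamma\vdash\phi$.*

The proof occupies this section. The terms of a canonical model supply only definable joins, so we must add principals. The difficulty is to make every added principal satisfy IT, ID, and Loop. We build a network of theories that anticipates these principals, and then complete its terms by cuts, in the manner of MacNeille [11]. Stepwise network constructions are known in predicate modal logic; Shehtman [15] used one for density in the classical, unimodal case.

**Prime theories.** We allow arbitrarily many new variables. This is conservative, since a derivation uses only finitely many and they can be renamed. Let $\mathrm{Tm}(X)$ and $\mathrm{Fm}(X)$ be the terms and formulas with free variables in $X$.

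A *prime theory over $X$* is a consistent subset of $\mathrm{Fm}(X)$ that is deductively closed in $\mathrm{Fm}(X)$, contains a disjunct of each of its disjunctions, and contains an instance $\phi[\rho/x]$, with $\rho\in\mathrm{Tm}(X)$, of each of its formulas $\exists x\,\phi$. For nonempty $\Omega$, a set is *$\Omega$-safe* if it derives no finite disjunction of members of $\Omega$. The next lemma is standard.

**Lemma 2.** *Let $\Gamma,\Omega\subseteq\mathrm{Fm}(X)$, with $\Gamma$ being $\Omega$-safe. For some set $Y$ of fresh variables, $\Gamma$ extends to a prime theory over $X\cup Y$ that is maximal $\Omega$-safe in $\mathrm{Fm}(X\cup Y)$.*

*Proof.* Alternate two steps $\omega$ times. Extend to a maximal safe set in the current language, by Zorn's lemma. Then, for each $\exists x\,\phi$ in that set, add $\phi[y/x]$ with its own fresh $y$. This is safe by existential elimination. The union is maximal safe and has witnesses. Maximality gives deductive closure and the disjunction property. ∎

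**Networks.** A *network* is a partial order $(N,\preceq)$ of *nodes*, with a least node called the root. Each node $a$ carries a prime theory $\Gamma_a$ over a set $X_a$, and $X_a$ grows along $\preceq$. Put $X_N=\bigcup_aX_a$ and $\Gamma_B=\bigcup_{b\in B}\Gamma_b$. Node $a$ *misses* $\phi$ if $\phi\in\mathrm{Fm}(X_a)\setminus\Gamma_a$. Write $a\le b$ if $a\preceq b$ and $\Gamma_a\subseteq\Gamma_b$.

A *marked term* is a pair $(B,\tau)$ with $B\subseteq N$ finite and $\tau\in\mathrm{Tm}(X_N)$. For a finite set $L$ of marked terms, define

$$
\begin{aligned}
I_a(L)&=\{\sigma\in\mathrm{Tm}(X_a):\Gamma_B\vdash\sigma\Rrightarrow\tau\text{ for all }(B,\tau)\in L\},\\
\Gamma_a/L&=\{\phi:\Box_\sigma\phi\in\Gamma_a\text{ for some }\sigma\in I_a(L)\},\\
a\rightsquigarrow_Lb\ &\text{ iff }\ a\preceq b\text{ and }\Gamma_a/L\subseteq\Gamma_b.
\end{aligned}
$$

By Lemma 1, $I_a(L)$ contains $\mathbf 0$ and is closed under $\sqcup$. So it is directed under provable delegation.

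For $\tau\in\mathrm{Tm}(X_a)$ and $L=\{(\emptyset,\tau)\}$, the set $\Gamma_a/L$ is just $\{\phi:\Box_\tau\phi\in\Gamma_a\}$, and we write $a\rightsquigarrow_\tau b$. Say that $L$ *avoids* $c$ if no node mentioned in $L$ is $\succeq c$.

A network is *saturated* if it meets the following demands.

- **W1.** If $a$ misses $\phi\Rightarrow\psi$, some $b\ge a$ has $\phi\in\Gamma_b$ and misses $\psi$. If $a$ misses $\forall x\,\phi$, some $b\ge a$ misses $\phi[\rho/x]$ for some $\rho\in\mathrm{Tm}(X_b)$.
- **W2.** If $a$ misses $\Box_\tau\phi$, some $b$ with $a\rightsquigarrow_\tau b$ misses $\phi$.
- **W3.** Let $B$ be finite and $\sigma,\tau\in\mathrm{Tm}(X_N)$. If $\Gamma_B\nvdash\sigma\Rrightarrow\tau$, some $\le$-upper bound $c$ of $B$ misses $\sigma\Rrightarrow\tau$ and has $c\rightsquigarrow_\tau c$.
- **W4.** If $a\prec c$, $a\rightsquigarrow_Lc$, and $L$ avoids $c$, there is a $b$ such that $a\prec b\prec c$, $a\rightsquigarrow_Lb\rightsquigarrow_Lc$, and $L$ avoids $b$.

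An *extension* of a network may add nodes and enlarge each $X_a$ and $\Gamma_a$ to $X'_a$ and $\Gamma'_a$. It must keep the root and the order $\preceq$ among old nodes, and satisfy $\Gamma'_a\cap\mathrm{Fm}(X_a)=\Gamma_a$. It must also preserve every old instance of $\le$ and $\rightsquigarrow_L$.

**Lemma 3.** *Every network has a saturated extension.*

*Proof.* We first meet one instance of a demand.

*W1–W3.* Add a node that is $\succ$ all old nodes. Its theory comes from Lemma 2, over a set containing $X_N$, applied to the appropriate pair $(\Gamma,\Omega)$:

$$
(\Gamma_a\cup\{\phi\},\{\psi\}),\quad
(\Gamma_a,\{\phi[y/x]\}),\quad
(\{\chi:\Box_\tau\chi\in\Gamma_a\},\{\phi\}),\quad
(\Gamma_B,\{\sigma\Rrightarrow\tau\}).
$$

Here $y$ is fresh. The pairs are safe by the two introduction rules, rule K, and hypothesis, respectively. For W3, let $\Delta$ be the new theory, and suppose $\Box_\tau\psi\in\Delta$ but $\psi\notin\Delta$. Maximality gives $\Delta\vdash\psi\Rightarrow\sigma\Rrightarrow\tau$. Lemma 1(d) then contradicts safety. So the new node has the required loop.

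*W4: the intermediate theory.* Put $I=I_a(L)$ and

$$\Omega=\{\Box_\sigma\phi:\sigma\in I,\ \phi\in\mathrm{Fm}(X_a)\setminus\Gamma_c\}.$$

Then $\Gamma_a/L$ is $\Omega$-safe. Otherwise, since $I$ is directed, there are one $\sigma\in I$ and formulas $\phi_i\in\mathrm{Fm}(X_a)\setminus\Gamma_c$ with

$$\textstyle\{\chi:\Box_\sigma\chi\in\Gamma_a\}\vdash\Box_\sigma\bigvee_i\phi_i.$$

By C4, $\Box_\sigma\bigvee_i\phi_i\in\Gamma_a$. So $\bigvee_i\phi_i\in\Gamma_c$, contradicting primeness.

Lemma 2 gives a prime theory $\Theta\supseteq\Gamma_a/L$ over $X_a\cup Y$ that is disjoint from $\Omega$, with $Y\cap X_N=\emptyset$. Let

$$\Lambda=\{\phi:\Box_\sigma\phi\in\Theta\text{ for some }\sigma\in I\}.$$

By K and directedness, $\Lambda$ is deductively closed in $\mathrm{Fm}(X_a\cup Y)$. By the choice of $\Omega$, $\Lambda\cap\mathrm{Fm}(X_a)\subseteq\Gamma_c$.

*W4: enlarging the later theories.* The variables $Y$ must now be added to every node $\succeq c$. We do this with an ultrapower. Let $Q$ be the set of substitutions $s:Y\to\mathrm{Tm}(X_c)$. If $\phi\in\Lambda$ and $\vec y$ lists its free variables in $Y$, then $\exists\vec y\,\phi\in\Gamma_c$. Hence $\{s:\phi s\in\Gamma_c\}$ is nonempty. Since $\Lambda$ is closed under conjunction, one ultrafilter on $Q$ contains all these sets. "Almost all" will refer to it.

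Take a fresh variable $z_h$ for each $h:Q\to\mathrm{Tm}(X_N)$. Extend each $s\in Q$ by $s(z_h)=h(s)$, and let it fix $X_N$. For $e\succeq c$, put

$$X'_e=X_e\cup Y\cup\{z_h: h[Q]\subseteq\mathrm{Tm}(X_e)\}.$$

For other nodes, put $X'_e=X_e$. In both cases define

$$\Gamma'_e=\{\phi\in\mathrm{Fm}(X'_e):\phi s\in\Gamma_e\text{ for almost all }s\}.$$

Then $\Gamma'_e\cap\mathrm{Fm}(X_e)=\Gamma_e$, so only nodes $\succeq c$ change. Each $\Gamma'_e$ is consistent and deductively closed, because derivations are finite and closed under substitution. The ultrafilter gives the disjunction property. If $e\succeq c$ and $\exists x\,\phi\in\Gamma'_e$, choose $h:Q\to\mathrm{Tm}(X_e)$ so that $h(s)$ witnesses $(\exists x\,\phi)s$ in $\Gamma_e$ for almost all $s$. Then $\phi[z_h/x]\in\Gamma'_e$. So $\Gamma'_e$ is prime.

Old instances of $\le$ are clearly preserved. Suppose $e\rightsquigarrow_{L'}e'$ was an old instance and $\phi\in\Gamma'_e/L'$. This membership depends on finitely many formulas of the new theories, and every $s$ fixes the terms of $L'$. So $\phi s\in\Gamma_e/L'\subseteq\Gamma_{e'}$ for almost all $s$, and $\phi\in\Gamma'_{e'}$.

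*W4: inserting the node.* Add a node $b$ with theory $\Theta$. Put $e\prec b$ iff $e\preceq a$, and $b\prec e$ iff $c\preceq e$. The result is an extension in which $L$ avoids $b$. Since $a\prec c$ and $L$ avoids $c$, neither $\Gamma_a$ nor any theory mentioned in $L$ has changed. Thus $a\rightsquigarrow_Lb$.

To show $b\rightsquigarrow_Lc$, let $\sigma\in I_b(L)$, let $\vec y$ list its free variables in $Y$, and put

$$\sigma^*=\{x:\exists\vec y\ x\Rrightarrow\sigma\}\in\mathrm{Tm}(X_a).$$

Member gives $\vdash\sigma\Rrightarrow\sigma^*$. For $(B,\tau)\in L$, the variables $\vec y$ are not free in $\Gamma_B$ or $\tau$. So $\Gamma_B\vdash\sigma\Rrightarrow\tau$ yields $\Gamma_B\vdash\sigma^*\Rrightarrow\tau$ by Group. Hence $\sigma^*\in I$. It follows that $\Gamma_b/L\subseteq\Lambda\subseteq\Gamma'_c$.

*Iteration.* The union of a chain of extensions extends each member, since membership in $\Gamma_a/L$ depends on finitely many formulas. The conclusion of a demand, once true, stays true in extensions. Its hypothesis, if true in an extension, was true at each earlier stage containing its nodes and expressions in the required languages.

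In one *round*, well-order all instances of demands over the current network. Meet each in turn if its hypothesis then holds, taking unions at limits. The union of $\omega$ rounds is saturated. ∎

**Principals.** Fix a saturated network. For marked terms $k=(B,\sigma)$ and $l=(B',\tau)$, write

$$k\lhd l\ \text{ iff }\ \Gamma_{B\cup B'}\vdash\sigma\Rrightarrow\tau,\qquad k+a=(B\cup\{a\},\sigma).$$

Note that $k+a\lhd l$ iff $k\lhd l+a$. A *code* is any set $p$ of marked terms. It stands for the join of its elements. Define

$$p^\uparrow=\{l:k\lhd l\text{ for all }k\in p\},\qquad p\sqsubseteq_aq\ \text{ iff }\ l+a\in p^\uparrow\text{ for all }l\in q^\uparrow.$$

The code of a term $\tau$ is $\hat\tau=\{(\emptyset,\tau)\}$. Persistent families of sets of codes, and their joins, are defined over $(N,\le)$ as in condition Join.

**Lemma 4.**

- (a) *The relations $\sqsubseteq_a$ are preorders and grow along $\le$.*
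- (b) *Every persistent family $C$ of sets of codes has a join.*
- (c) *For $\sigma,\tau\in\mathrm{Tm}(X_a)$, we have $\hat\sigma\sqsubseteq_a\hat\tau$ iff $\sigma\Rrightarrow\tau\in\Gamma_a$.*
- (d) *For $g=\{x:\phi\}\in\mathrm{Tm}(X_N)$, the code $\hat g$ is a join of the family $C_b=\{\hat\rho:\rho\in\mathrm{Tm}(X_b),\ \phi[\rho/x]\in\Gamma_b\}$.*

*Proof.* (a) Reflexivity and growth follow by weakening. Transitivity follows from $l+a+a=l+a$.

(b) We have

$$k\lhd l+a+b\quad\text{iff}\quad k\lhd l+c\text{ for all }c\ge a,b.$$

The forward direction is weakening. If the left side fails, W3 gives a node $c$ above $a$, $b$, and the nodes of $k$ and $l$, at which the right side fails.

Let $j=\{k+b: b\in N,\ p\in C_b,\ k\in p\}$. By the displayed equivalence, $j\sqsubseteq_aq$ iff $p\sqsubseteq_cq$ whenever $p\in C_b$ and $c\ge a,b$. Since $C$ is persistent, this holds iff $p\sqsubseteq_cq$ whenever $c\ge a$ and $p\in C_c$.

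(c) For the forward direction, use $(\emptyset,\tau)\in\hat\tau^\uparrow$. The converse is transitivity of $\Rrightarrow$.

(d) Suppose $\hat g\sqsubseteq_aq$, $b\ge a$, and $\hat\rho\in C_b$. Member and (c) give $\hat\rho\sqsubseteq_b\hat g$, so $\hat\rho\sqsubseteq_bq$.

Conversely, suppose $\hat g\not\sqsubseteq_aq$. Then $\Gamma_{B\cup\{a\}}\nvdash g\Rrightarrow\tau$ for some $(B,\tau)\in q^\uparrow$. By W3 and Lemma 1(a), a $\le$-upper bound of $B\cup\{a\}$ misses $\forall x(\phi\Rightarrow x\Rrightarrow\tau)$. Two uses of W1 give such an upper bound $b$ and a term $\rho$ with $\hat\rho\in C_b$, where $b$ misses $\rho\Rrightarrow\tau$. So $\hat\rho\not\sqsubseteq_bq$. ∎

**Accessibility.** For a code $q$, write $aS_qc$ if, for some finite $L\subseteq q^\uparrow$, either

1. $a\prec c$, $a\rightsquigarrow_Lc$, and $L$ avoids $c$; or
2. $a\le b\le c$ and $b\rightsquigarrow_Lb$ for some $b$.

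**Lemma 5.**

- (a) *If $a'\le aS_qc\le c'$, then $a'S_qc'$.*
- (b) *$S_q$ is transitive and dense.*
- (c) *If $p\sqsubseteq_aq$ and $aS_qc$, then $aS_pc$.*
- (d) *If $p\not\sqsubseteq_aq$, then $cS_qc$ and $p\not\sqsubseteq_cq$ for some $c\ge a$.*
- (e) *For $\tau\in\mathrm{Tm}(X_a)$, we have $aS_{\hat\tau}c$ iff $a\rightsquigarrow_\tau c$.*

*Proof.* (a) The same $L$ works. Indeed $\Gamma_{a'}/L\subseteq\Gamma_a/L$, and a set avoiding $c$ avoids every node $\succeq c$.

(b) Suppose $aS_qbS_qc$. A step of type 2 is a $\le$-step, so if either step has that type, use (a). Otherwise let $L_1,L_2$ witness the steps, and put $L=L_1\cup L_2$. This set avoids $c$. If $\Box_\sigma\phi\in\Gamma_a$ with $\sigma\in I_a(L)$, then $\Box_\sigma\Box_\sigma\phi\in\Gamma_a$. Since $\sigma\in I_a(L_1)\cap I_b(L_2)$, we get $\Box_\sigma\phi\in\Gamma_b$ and then $\phi\in\Gamma_c$. So $aS_qc$.

For density, W4 splits a step of type 1. A step of type 2 splits at its node $b$.

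(c) Let $L+a=\{l+a:l\in L\}$. We claim that $\Gamma_a/(L+a)\subseteq\Gamma_a/L$ for every node $a$. Let $\sigma\in I_a(L+a)$. Since $L$ is finite, one $\psi\in\Gamma_a$ satisfies $\Gamma_B\vdash\psi\Rightarrow\sigma\Rrightarrow\tau$ for all $(B,\tau)\in L$. By Lemma 1(c), $\sigma|\psi\in I_a(L)$. By Member, $\sigma\Rrightarrow\sigma|\psi$ lies in $\Gamma_a$. The claim follows by elimination.

For a step of type 1, use $L+a\subseteq p^\uparrow$, which still avoids $c$. For type 2, we have $p\sqsubseteq_bq$, so use $L+b\subseteq p^\uparrow$.

(d) Choose $k=(B,\sigma)\in p$ and $l=(B',\tau)\in q^\uparrow$ for which $k\lhd l+a$ fails. W3 gives a $\le$-upper bound $c$ of $B\cup B'\cup\{a\}$ that misses $\sigma\Rrightarrow\tau$ and has $c\rightsquigarrow_\tau c$. Then $p\not\sqsubseteq_cq$. Every $\rho\in I_c(\{l\})$ has $\rho\Rrightarrow\tau\in\Gamma_c$. Hence $c\rightsquigarrow_{\{l\}}c$, and $cS_qc$.

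(e) If $L\subseteq\hat\tau^\uparrow$, then $\tau\in I_b(L)$ for all $b\succeq a$. This gives the forward direction for both types. Conversely, use $L=\{(\emptyset,\tau)\}$, with type 1 if $a\neq c$ and type 2 if $a=c$. ∎

**The frame.** We copy each node so that $\sqsubseteq_a$ becomes inclusion of accessibility relations. A world is a triple $w=(a,j,n)$, where $a$ is a node, $j$ is a code, and $n\in\mathbb N$. Write $|w|=a$. The principals are the codes, and

$$
(a,j,n)<(b,j',m)\ \text{ iff }\ a\le b\text{ and }n<m,
$$
$$
(a,j,n)\,A_p\,u\ \text{ iff }\ p\sqsubseteq_aj\text{ and }aS_j|u|.
$$

The worlds $\ge w$ project onto exactly the nodes $\ge|w|$.

**Lemma 6.** *We have $wR_pu$ iff $|w|S_p|u|$, and $p\sqsubseteq_wq$ iff $p\sqsubseteq_{|w|}q$. After codes with the same relation are identified, this is a frame.*

*Proof.* Let $w=(a,j,n)$. If $wR_pu$, then $aS_p|u|$ by Lemma 5(c) and (a). Conversely, if $aS_p|u|$, then $w\le(a,p,n+1)\,A_p\,u$. F2 and IT now follow from Lemma 5(a) and (b). For ID, choose $b$ with $aS_pbS_p|u|$ and use the world $(b,p,0)$.

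If $p\sqsubseteq_aq$, then $p\sqsubseteq_wq$ by Lemma 4(a). Otherwise take $c$ from Lemma 5(d) and put $w'=(c,q,n+1)$. Then $w'\ge w$, $w'A_qw'$, and $A_p(w')=\emptyset$. This proves the second equivalence and Loop.

Let $C$ be a persistent family on worlds. The family $\bar C_b=\bigcup_{|u|=b}C_u$ is persistent on nodes. If $b\ge a$ and $p\in\bar C_b$, then $p\in C_{w'}$ for some $w'\ge w$ with $|w'|=b$: take the last coordinate large enough. So a join of $\bar C$, which exists by Lemma 4(b), is a join of $C$. ∎

**The model.** Let $D=\mathrm{Tm}(X_N)$, $D_w=\mathrm{Tm}(X_{|w|})$, and $\pi\tau=\hat\tau$. Let $T$ and $T_w$ be the abstractions over $X_N$ and $X_{|w|}$. Interpret function symbols, $\mathit{sub}$, and $\mathit{grp}$ by forming the corresponding terms. Interpret $r_w$, $=_w$, and $\sqsubseteq^\alpha_w$ by membership of the corresponding formula in $\Gamma_{|w|}$. A valuation is now a substitution. Put

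$$E_w(x:\phi)=\{\rho\in D_w:\phi[\rho/x]\in\Gamma_{|w|}\},\qquad\nu(\alpha,v)=\alpha v.$$

Domains and topics grow as required, because $S_p\subseteq{\preceq}$. The conditions on equality and on the preorders follow from the corresponding rules. Lemma 4(c) gives the condition on $\mathit{sub}$, and Lemma 4(d) gives T1. By W2 and Lemmas 5(e) and 6, for $\Box_\tau\phi\in\mathrm{Fm}(X_{|w|})$,

$$\Box_\tau\phi\in\Gamma_{|w|}\quad\text{iff}\quad\phi\in\Gamma_{|u|}\text{ for all }u\in R_{\hat\tau}(w).\tag{1}$$

Given (1), T2 and T3 say that $\Gamma_{|w|}$ is closed under restricted elimination and hand-off. We have $\mu_v\tau=\tau v$, so N1 and N2 are properties of substitution.

For every $v$ at $w$,

$$w,v\models\phi\quad\text{iff}\quad\phi v\in\Gamma_{|w|}.\tag{2}$$

The proof is by induction on $\phi$, for all $w$ and $v$ at once. Atoms and restricted delegation hold by definition, and delegation by Lemmas 4(c) and 6. Primeness handles the constants, $\wedge$, $\vee$, and $\exists$. Demand W1 handles $\Rightarrow$ and $\forall$, and (1) handles $\mathsf{says}$. Finally, (2) gives N3. So we have a model, and all its worlds satisfy $\mathit{Ax}$.

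*Proof of Theorem 2.* Suppose $\Gamma\nvdash\phi$. Lemma 2 gives a prime theory containing $\Gamma$ but not $\phi$, over a set that includes all the original variables. Make it a one-node network, saturate it by Lemma 3, and build the model above. By (2), a world over the root satisfies $\Gamma$ but not $\phi$ under the identity valuation. ∎

## 7 Full Models

The semantics of [9] makes every principal an individual at every world. Theorem 2 gives up that requirement. We now show what happens when it is restored. In this section $\mathit{Ax}$ is empty, and $\models_{\mathrm{full}}$ is consequence over full models.

**Theorem 3.**

- (a) *If $\Gamma$ and $\phi$ are binder-free, then $\Gamma\vdash\phi$ iff $\Gamma\models_{\mathrm{full}}\phi$.*
- (b) *In a suitable finite signature there is a sentence $\Sigma$, the universal closure of a binder-free formula, such that the set of binder-free $\phi$ with $\Sigma\models_{\mathrm{full}}\phi$ is not recursively enumerable.*

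Hence no effective proof system for that signature is both sound and complete for full models.

*Proof.* (a) Soundness is Theorem 1. If $\Gamma\nvdash\phi$, take the model constructed for Theorem 2. Let $D_0$ be the domain at the root, which is contained in every $D_w$. Keep the frame, and use the disjoint union of $D_0$ and $P$ as a constant domain. Extend $\pi$ by the identity on $P$.

Fix a retraction of this domain onto $D_0$. Interpret function symbols, relations, and equality by first applying the retraction to their arguments. Keep $\mathit{sub}$ on $D_0\times D_0$, and put $\mathit{sub}(d,e)=d$ elsewhere. Proposition 3 gives a full model. Under valuations into $D_0$, binder-free formulas keep their truth values at every world. So $\Gamma\not\models_{\mathrm{full}}\phi$.

(b) Use a unary relation $\mathit{Nat}$, a constant $0$, unary functions $n^+$, $n^-$, and $k$, and binary functions $+$ and $\cdot$. Let $\Sigma$ assert $\mathit{Nat}(0)$ and $\mathit{Nat}(k(y))$, and that $\mathit{Nat}(m)\wedge\mathit{Nat}(n)$ implies all of the following:

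1. $\mathit{Nat}(n^+)$, $\ \mathit{Nat}(n^-)$, $\ \neg(n^+=0)$, $\ m^+=n^+\Rightarrow m=n$, $\ n=0\vee n=(n^-)^+$, and the recursion equations for $+$ and $\cdot$;
2. $m=n\Rightarrow m\Rrightarrow n$, $\ \ 0\Rrightarrow n$, $\ \ m\Rrightarrow n\Rightarrow m^+\Rrightarrow n^+$, and $\neg(n^+\Rrightarrow n)$;
3. $\big(0\Rrightarrow y\wedge(k(y)\Rrightarrow y\Rightarrow k(y)^+\Rrightarrow y)\big)\Rightarrow n\Rrightarrow y$.

Suppose $\Sigma$ holds at $w$ in a full model. Write $\bar i$ for the value of the $i$th numeral. By Join and fullness, some $g\in D_w$ names the join of the constant family $\{\pi\bar i:i\in\mathbb N\}$. Fix $u\ge w$. Call $n\in\mathit{Nat}_u$ *standard* if $n=_u\bar i$ for some $i$. We claim that $n$ speaks for $g$ at $u$ iff $n$ is standard.

A standard $n$ speaks for a numeral, hence for $g$. A nonstandard $n$ equals $m^+$ for the nonstandard element $m=n^-$. Induction on $i$, using item 2, shows that every $\bar i$ speaks for every nonstandard element at $u$. Hence $g\Rrightarrow m$ at $u$. If also $n\Rrightarrow g$, then $m^+\Rrightarrow m$, contrary to item 2. This proves the claim.

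The claim holds for all $u\ge w$, so the antecedent of item 3 holds at $w$ for $y=g$. Every element of $\mathit{Nat}_w$ therefore speaks for $g$ and is standard.

For terms $\sigma,\tau$ built from $x_1,\dots,x_r$ by $0$, successor, $+$, and $\cdot$, let

$$\phi_{\sigma,\tau}=\neg\big(\mathit{Nat}(x_1)\wedge\dots\wedge\mathit{Nat}(x_r)\wedge\sigma=\tau\big).$$

Item 1 evaluates such terms correctly on numerals and keeps distinct numerals unequal. Since $\Sigma$ persists, it follows that $\Sigma\models_{\mathrm{full}}\phi_{\sigma,\tau}$ whenever $\sigma=\tau$ has no solution in $\mathbb N$.

For the converse, take the view frame on $\{*\}\cup\mathbb N$ with discrete $\le$, where the only strict $\preceq$-pairs are $*\prec i$. Let $D$ be the disjoint union of $\mathbb N$ and $P$, with $\pi$ the identity on $P$. Give $\pi(i)$ the view $\{*,i,i+1,\dots\}$ at $*$ and empty views elsewhere. At $*$, delegation between numbers is then their usual order.

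Let $\mathit{Nat}$ be $\mathbb N$, let equality be identity, and extend the usual arithmetic operations arbitrarily to $D$. Let $k(y)$ be a number $i$ such that $i$ speaks for $y$ at $*$ and $i+1$ does not, or $0$ if there is none. Proposition 3 gives a full model. World $*$ satisfies $\Sigma$, and it refutes $\phi_{\sigma,\tau}$ whenever $\sigma=\tau$ has a solution.

Thus $\Sigma\models_{\mathrm{full}}\phi_{\sigma,\tau}$ iff $\sigma=\tau$ has no solution in $\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [12], the set of such equations is not recursively enumerable. ∎
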